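# Pooling and minimax rates for the registration of distributions warped by a Lie group

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $J$ samples of size $n$ from an unknown template, each warped by an unknown element of a bounded subset of a connected Lie group. The template is assumed to move Hölder continuously in Hellinger distance under the group. We show that the warped samples can replace an undeformed reference sample of size of order $nJ/\ell$, where $\ell$ is a logarithmic factor. Every procedure that uses such a reference can be converted into one that does not, at the cost of constant factors in the error, in $n$ and in the parameter range. The factor $\ell$ cannot be improved in general. For every dominated class of such templates, we then determine the minimax registration error, up to constants and logarithmic factors in the sample sizes. Examples show that pooling can change the rate of convergence.

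*Keywords:* deformation, registration, semi-parametric model, minimax rate, Hellinger distance.

## 1. Introduction

This paper studies how accurately several distributions can be registered when their common shape is unknown. We work in the model of (Agulló-Antolín et al., 2015),

$$X_{ij}=\varphi_{\theta_j^\star}(\varepsilon_{ij}),\qquad 1\le i\le n,\quad 1\le j\le J, \tag{1}$$

where the $\varepsilon_{ij}$ are independent with an unknown law $\mu$, the template. Those authors align each sample on the pooled data, rather than on one reference sample as in (Lescornel and Loubes, 2012), and they prove consistency. One of their reasons for pooling is that well-aligned data should resemble a sample of size $nJ$ from $\mu$. Two questions follow. Are the warped samples really worth $nJ$ undeformed observations, given that they must be aligned before they can be pooled? And what is the best possible accuracy for $\theta_j^\star$?

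In regular models the rate is $n^{-1/2}$ whatever $J$ may be. See (Stein, 1956) and (Bickel et al., 1993) for adaptive estimation, (Vimond, 2010) for shifted curves, and (del Barrio et al., 2019) for Wasserstein registration on the line. Templates with edges or fine structure allow faster rates. When the template is known, the usual benchmark is a Hellinger modulus (Le Cam, 1973; Donoho and Liu, 1991). For one sample on the line, (Compton and Valiant, 2025) and (Wang and Gao, 2026) approach this benchmark for unknown symmetric log-concave shapes. The first of these papers also shows that it is out of reach for symmetric unimodal shapes. Learning a shape from many small groups is studied in (Fithian and Ting, 2017) and (Ignatiadis et al., 2023). Trade-offs between reference size and sample size are obtained for testing problems in (Gerber and Polyanskiy, 2024) and (Gerber et al., 2023). We know of no result answering the two questions for a general class of templates.

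We answer both when the deformations form a connected Lie group, the parameters are bounded, and the template satisfies the Hellinger continuity condition **A2** below. Let $\ell=\log(eLnJ)$, where $L$ is the constant in that condition.

- Take any procedure that registers $n/C$ points against an undeformed reference of size $nJ/(C\ell)$, over a parameter ball four times larger than ours. We convert it into an estimator for model (1) that has the same accuracy, up to a constant, at each template (Theorem 3.1). The sample size $n$ may stay bounded. The factor $\ell$ cannot be replaced by $o(\ell)$ (Proposition 3.3).
- For every dominated class, the minimax error is governed by the Hellinger distance between a *predictive law* and its deformations. The predictive law is built from about $nJ$ points, and the critical squared distance is about $1/n$. The upper and lower bounds differ by constants and by logarithmic factors in these two quantities (Theorem 3.4).

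For example, let the template be uniform on an unknown convex body of $\mathbb R^d$, $d\ge2$, close to a smooth strongly convex body without symmetries. Under affine deformations the minimax error is, up to logarithms,

$$n^{-1/2}(nJ)^{-1/(d+1)}+n^{-1}.$$

Thus the other samples, although their deformations are unknown, improve the rate at which sample 2 can be aligned on sample 1.

Our results concern statistical accuracy only. The estimators use an exhaustive search, and we make no claim about the rate of the Wasserstein estimator itself.

Section 2 sets up the model and Section 3 states the main results. The estimator is constructed in Section 4. Section 5 treats three examples, and the proofs are in Section 6.

## 2. A group model for distribution deformation

Let $E$ be a Polish space. For laws $P,P'$ with densities $p,p'$, put $h^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$. We use the inequalities $h^2/2\le \mathrm{TV}\le h$ and the subadditivity of $h^2$ over products. We write $\nu(v)=\int v\,d\nu$. Sample sizes are rounded down when necessary.

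Let $G$ be a connected Lie group of positive dimension, with identity $e$ and a left-invariant Riemannian distance $d_G$. Put $|g|=d_G(e,g)$ and $B_R=\{g:|g|\le R\}$. We use the following standard facts.

- $|g^{-1}|=|g|$ and $|gg'|\le|g|+|g'|$.
- Each ball is compact and has an $\eta$-net of at most $(C/\eta)^{\dim G}$ points, for $\eta\le1$.
- $|aga^{-1}|\le\|\mathrm{Ad}_a\|\,|g|$.
- Since $|\exp A|\sim\|A\|$ as $A\to0$, there is $s_0>0$ such that

$$|g^k|\ge k|g|/2\quad\text{whenever } k\in\mathbb N \text{ and } k|g|\le s_0. \tag{2}$$

The deformations $\varphi_g$ are indexed by $G$. We write $gx=\varphi_g(x)$ and $g\mu=\mu\circ\varphi_g^{-1}$. Fix $R>0$ and $J\ge2$. In model (1) we take $\theta_1^\star=e$, which fixes the position of the template, and $\theta_2^\star,\dots,\theta_J^\star\in B_R$. Estimators may be randomized.

Given a nonempty class $\mathcal F$ of templates, the *minimax registration error* $r(n,J)$ is the infimum of those $r$ for which some estimators satisfy

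$$\mathbf P\big[d_G(\widehat\theta_j,\theta_j^\star)>r\big]\le\tfrac14\quad\text{for all }\mu\in\mathcal F,\text{ all }\theta^\star\text{ and all }j.$$

We compare this problem with an easier one. A *reference procedure of size $(m,N)$* is a possibly randomized map $T:E^N\times E^m\to G$. It receives an undeformed reference $D\sim\mu^{\otimes N}$ and an independent sample $Y\sim(\theta\mu)^{\otimes m}$. Its accuracy at $\mu$ is

$$\operatorname{acc}_{\mu,R}(T)=\inf\Big\{r\ge 0:\ \mathbf P\big[d_G(T(D,Y),\theta)>r\big]\le\tfrac14\ \text{ for all }\theta\in B_R\Big\}.$$

The infimum is attained when it is finite. The corresponding minimax error is

$$r^\circ_R(m,N)=\inf_T\sup_{\mu\in\mathcal F}\operatorname{acc}_{\mu,R}(T).$$

## 3. Optimal estimation of the warping parameters

### 3.1. Assumptions

The first assumption is that $G$ acts on $E$.

$$(g,x)\mapsto\varphi_g(x)\text{ is measurable},\qquad \varphi_e=\mathrm{Id},\qquad \varphi_g\circ\varphi_{g'}=\varphi_{gg'}. \tag{A1}$$

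This covers location/scale and affine models with positive scale or determinant. It does not cover general parametric flows.

The second concerns the template. For known constants $L\ge1$ and $\alpha>0$,

$$h^2(\mu,g\mu)\le L|g|^\alpha\quad\text{for all }g\in G. \tag{A2}$$

This allows discontinuous and unbounded densities. The constant $L$ enters our bounds only through

$$\ell=1+\log(LnJ).$$

For affine deformations, for instance, any law on the unit ball blurred by Gaussian noise of size $(nJ)^{-100}$ satisfies **A2** with $\ell=O(\log nJ)$.

The last assumption is used only for the upper bound in Theorem 3.4.

$$\mathcal F\text{ is dominated by a }\sigma\text{-finite measure.} \tag{A3}$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(G,d_G)$, $R$ and $\alpha$. Their values may change from line to line.

### 3.2. Main result

**Theorem 3.1.** *Assume **A1**. There is a constant $C$ with the following property. Let $T$ be a reference procedure of size $(m,N)$, where*

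$$1\le m\le n/C,\qquad N\le \max(n,\,nJ/\ell)/C.$$

*Then the estimators built from $T$ in Section 4 satisfy*

$$\mathbf P\big[d_G(\widehat\theta_j,\theta_j^\star)>C\operatorname{acc}_{\mu,4R}(T)\big]\le\tfrac14$$

*for every template $\mu$ satisfying **A2**, every $\theta^\star$ and every $j$.*

No regularity is required of $T$, and its accuracy need not be known.

**Corollary 3.2.** *If **A1** holds, every $\mu\in\mathcal F$ satisfies **A2**, and $n\ge C$, then*

$$r^\circ_R(n,nJ)\ \le\ r(n,J)\ \le\ C\,r^\circ_{4R}\Big(\frac nC,\frac{nJ}{C\ell}\Big).$$

The upper bound is Theorem 3.1. For the lower bound, use the reference to form $J-1$ samples with $\theta_j^\star=e$, and take $Y$ as the remaining sample. When $G$ is compact and $B_R=G$, the two parameter balls coincide.

The loss of $\ell$ is unavoidable.

**Proposition 3.3.** *Let $G=\mathbb R/\mathbb Z$, $R=1/2$ and $\alpha=1$. For all $n\ge1$, $\epsilon>0$ and $J\ge2$, there are an action of $G$ and a finite class $\mathcal F$ satisfying **A1** to **A3** such that*

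$$\ell\le C(n,\epsilon)J,\qquad r^\circ_{4R}(1,2n+1)\le\epsilon,\qquad r(n,J)\ge\tfrac14 .$$

Fix $n$ large and $\epsilon$ small, and let $J\to\infty$. This shows that Corollary 3.2 fails if $\ell$ is replaced by any function of $\ell$ that is $o(\ell)$. In particular, **A2** cannot be dropped. The constant $L$ grows with $J$ in this example. We do not know whether the term $\log(nJ)$ is needed when $L$ is fixed.

### 3.3. The minimax error

A *prior* is the law of a random template $\mu\in\mathcal F$. Given $\mu$, let $Z_1,Z_2,\dots$ be i.i.d. with law $\mu$. The *predictive law* $\bar\mu_k$ is the conditional law of $Z_{k+1}$ given $Z_1,\dots,Z_k$.

For a real $m>0$ and an integer $N\geq1$, we call $g$ *$(m,N)$-visible* if, for every prior,

$$\mathbf P\Big[\frac1N\sum_{k=0}^{N-1}h^2(\bar\mu_k,g\bar\mu_k)\ge\frac1m\Big]\ge0.9 .$$

The sum is analogous to the Hellinger process of (Jacod and Shiryaev, 2003). Put

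$$\rho_R(m,N)=\sup\{|g|:\ g\in B_R\text{ is not }(m,N)\text{-visible}\}.$$

When $\mathcal F$ has one element, this is the classical Hellinger modulus.

**Theorem 3.4.** *Assume **A1**.*

*(i) For every $N\ge Cn(J+\log n)$,*

$$r(n,J)\ge\tfrac12\,\rho_R(Cn,N).$$

*(ii) Assume also **A2** on $\mathcal F$, and **A3**. If $1\le m\le n/(C\ell)$ and $Cm\le N\le nJ/(C\ell^2)$, then*

$$r(n,J)\le C\rho_{8R}(m,N).$$

Note that $\rho_{8R}(m,N)=\rho_R(m,N)$ as soon as the left side is at most $R$.

The proof needs two more notions. Fix $g$. A *test of size $(m,N)$* is a function $\phi:E^N\times E^m\to[0,1]$ such that, for every $\mu\in\mathcal F$, its mean is at least $2/3$ under $\mu^{\otimes N}\otimes\mu^{\otimes m}$ and at most $1/3$ under $\mu^{\otimes N}\otimes(g\mu)^{\otimes m}$.

For a law $\nu$ and a bounded function $v$, define

$$Q_\nu(v)=\nu(v^2)+g\nu(v^2),\qquad \Gamma_\nu(v)=\nu(v)-g\nu(v)-Q_\nu(v).$$

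A *learner of size $N$ and gain $a$* computes, from $N$ independent points of law $\mu$, a bounded function $v$ such that $\mathbf P[\Gamma_\mu(v)\ge a]\ge0.93$ for every $\mu\in\mathcal F$.

Theorem 3.4 follows from Theorem 3.1 and a cycle of three implications, in which the constants are absolute.

**Lemma 3.5.** *A test of size $(m,N)$, $m\ge1$, yields a learner of size $C(N+m+m\log m)$ and gain $1/(Cm)$.*

**Lemma 3.6.** *If there is a learner of size $N_0$ and gain $a>0$, then $g$ is $(16/a,N)$-visible for every $N\ge\max(2N_0,C/a)$.*

**Lemma 3.7.** *Assume **A3**. If $g$ is $(m,N)$-visible, with $m\ge1$ and $N\ge Cm$, then there is a test of size $(Cm,2N)$.*

Lemma 3.5 combines a hybrid argument in the style of (Yao, 1982) with the decomposition of (Hoeffding, 1948). That learned functions of one point give nearly optimal tests was shown for several specific classes in (Gerber et al., 2023). Lemma 3.7 uses online-to-batch averaging (Cesa-Bianchi et al., 2004) and the minimax theorem for tests (Kraft, 1955).

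Two rules help to compute $\rho_R$. First, $h(\nu,g^k\nu)\le|k|\,h(\nu,g\nu)$ for every integer $k\neq0$. Hence

$$g^k\text{ is }(m,N)\text{-visible}\ \Longrightarrow\ g\text{ is }(k^2m,N)\text{-visible}. \tag{3}$$

Second, for a given prior, put $I_N(g)=\mathbf E\,h^2(\bar\mu_N,g\bar\mu_N)$. This is the squared Hellinger distance between the laws of $(Z_1,\dots,Z_N,Z_{N+1})$ and $(Z_1,\dots,Z_N,gZ_{N+1})$. Discarding $Z_1$ shows that it is nondecreasing in $N$. By Markov's inequality,

$$I_N(g)\le\frac1{2m}\text{ for some prior}\ \Longrightarrow\ g\text{ is not }(m,N)\text{-visible}. \tag{4}$$

A lower bound therefore requires moving only one observation.

## 4. Construction of the estimator

We try every possible alignment of a small fraction of the samples. Each alignment gives a candidate reference. We then keep the candidate for which independent parts of the same sample lead to the same answer. Running a learner on all labelings is a device used in (Hopkins et al., 2022), and agreement between independent views is the principle of co-training (Blum and Mitchell, 1998).

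Agreement alone would be satisfied by a constant answer. We exclude this by applying known random deformations to the data and undoing them in the output.

Below, "uniform" refers to a right-invariant Haar measure on $G$. Let $\kappa$ be the ratio of the measures of $B_{3R}$ and $B_R$, and put $\tau=1/(40\kappa^2)$. All auxiliary random choices are independent, including those inside different calls to $T$.

**Amplification.** As in (Nemirovski and Yudin, 1983), run $T$ on $k_0=\lceil16\log(1/\tau)\rceil$ disjoint blocks of data. Keep the output that is the centre of the smallest ball containing more than half of the outputs. Replace it by a nearest point of $B_{4R}$. This defines a procedure $T'$ of size $(m',N')=(k_0m,k_0N)$.

**Candidate references.** From each sample $j$, take a training part of size $n_0=\lfloor n/4\rfloor$ and three further parts $Y_j,Y_j',Y_j''$ of size $m'$, all disjoint. Put

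$$J_0=\max(1,\lceil N'/n_0\rceil),\qquad \eta=\big(\tau^4/(LnJ)\big)^{1/\alpha}.$$

Let $\mathcal L$ be the set of vectors $\lambda=(\lambda_1,\dots,\lambda_{J_0})$ with $\lambda_1=e$ and the other coordinates in a minimal $\eta$-net of $B_R$. For $\lambda\in\mathcal L$, apply $\lambda_j^{-1}$ to the training part of sample $j$, for each $j\le J_0$. Let $D_\lambda$ consist of the first $N'$ resulting points.

**The criterion.** Draw $u_j,u_j'$ uniformly in $B_{3R}$, and set

$$\Delta_j(\lambda)=d_G\Big(u_j^{-1}T'(D_\lambda,u_jY_j),\ u_j'^{-1}T'(D_\lambda,u_j'Y_j')\Big),$$

$$M(\lambda)=\min\big\{t\ge0:\ \#\{j:\Delta_j(\lambda)>t\}\le\tau J\big\}.$$

Let $\widehat\lambda$ minimize $M$ over $\mathcal L$.

**The estimator.** Draw $u_j''$ uniformly in $B_R$, and put

$$\widetilde\theta_j=u_j''^{-1}\,T'(D_{\widehat\lambda},u_j''Y_j''),\qquad \widehat\theta_j=\widetilde\theta_j\,\widetilde\theta_1^{-1}.$$

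## 5. Applications

In Examples 2 and 3, constants may depend on the class. We write $A\approx B$ when both $A/B$ and $B/A$ are at most $C\log^C(2nJ)$ for all $n\ge1$ and $J\ge2$.

### 5.1. Example 1: Many small samples

Let $r_\mu(m)$ be the value of $r^\circ_{4R}(m,0)$ for the class $\{\mu\}$. It is the minimax error from $m$ points when the template is known.

**Proposition 5.1.** *Assume **A1** with $E=\mathbb R^d$, and fix $L$, $\alpha$ and $n\ge C$. There are estimators with the following property. For every template $\mu$ that has a Lebesgue density and satisfies **A2**, and for all $J$ large enough (depending on $\mu$),*

$$\mathbf P\big[d_G(\widehat\theta_j,\theta_j^\star)>C\,r_\mu(n/C)\big]\le\tfrac14\quad\text{for all }\theta^\star\text{ and }j.$$

With enough samples, ignorance of the template therefore costs only constant factors. No symmetry or shape constraint is needed.

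### 5.2. Example 2: Affine deformations of a convex body

Let $d\ge2$, and let $G$ be a closed connected group of affine maps of $\mathbb R^d$ containing the translations. Let $K_0=\{q\le0\}$, where $q$ is smooth, $\nabla^2q\ge \mathrm{Id}$ and $\min q<0$. Assume that $gK_0\ne K_0$ for $g\ne e$, which is automatic in the location/scale model.

Let $\mathcal F$ be the class of uniform laws on convex bodies within Hausdorff distance $\delta$ of $K_0$. Here $\delta>0$ is fixed and small enough, depending on $K_0$, $G$ and $R$.

**Proposition 5.2.** *For this class,*

$$r(n,J)\approx n^{-1/2}(nJ)^{-1/(d+1)}+n^{-1}.$$

A method that uses only samples $1$ and $j$ to estimate $\theta_j^\star$ cannot beat $r(n,2)\approx n^{-(d+3)/(2d+2)}$. The same exponent occurs in estimating the volume of a convex body (Baldin and Reiß, 2016). Pooling improves the rate until $J$ reaches $n^{(d-1)/2}$. From then on, the rate is $1/n$ up to logarithms, as for a known body.

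### 5.3. Example 3: Shifts of a rough density

Let $E=G=\mathbb R^d/\mathbb Z^d$, with $d\ge1$, act on itself by translation, and write $f_t=f(\cdot-t)$. Fix $0<s<1$ and a small enough $c_*=c_*(s,d)>0$. Let $\mathcal F$ be the class of densities satisfying

$$\tfrac12\le f\le\tfrac32,\qquad c_*|t|^s\le\|f-f_t\|_2\le|t|^s\quad\text{for all }t.$$

**Proposition 5.3.** *For this class,*

$$r(n,J)\approx n^{-1/(2s)}+\min\Big\{n^{-1/2}(nJ)^{-\frac{1-s}{2s+d}},\ (n^2J)^{-\frac1{4s+d}}\Big\}.$$

The first term is the rate for a known template. The second entry of the minimum matters only when $d=1$ and $s<1/4$. In that regime the information comes from frequencies too high for the individual Fourier coefficients to be estimated.

## 6. Appendix

### 6.1. Proof of Theorem 3.1

Let $r=\operatorname{acc}_{\mu,4R}(T)$, which we may assume finite. The logarithm of the size of the net is $O(\ell)$. Either $J_0=1$, or $J_0-1\le 8k_0J/(C\ell)$. So, if the constant $C$ of the theorem is large enough,

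$$m'\le n_0,\qquad J_0\le J,\qquad \log|\mathcal L|\le\tau J .$$

**Step 1.** *One candidate has a small criterion.*

Suppose first that $T'$ receives a true reference, and that $\theta\in B_{4R}$. By Hoeffding's inequality, more than half of the $k_0$ outputs are within $r$ of $\theta$, except with probability $e^{-k_0/8}\le\tau^2$. In that case the retained ball has radius at most $2r$ and contains one of these outputs. Its centre is then within $3r$ of $\theta$, and the projection of the centre is within $6r$.

For $v\in G$ and a fresh sample $\varepsilon\sim\mu^{\otimes m'}$, put

$$\xi_\lambda(v)=v^{-1}T'(D_\lambda,v\varepsilon).$$

Let $\pi_\lambda(v,v')$ be the probability, given the training data, that conditionally independent copies of $\xi_\lambda(v)$ and $\xi_\lambda(v')$ are more than $12r$ apart.

If $Y=\theta_j^\star\varepsilon$, then

$$u^{-1}T'(D_\lambda,uY)=\theta_j^\star\,\xi_\lambda(u\theta_j^\star). \tag{5}$$

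Let $p_j(\lambda)$ be the probability that $\Delta_j(\lambda)>12r$, given the training data. The distance is left-invariant and the Haar measure is right-invariant. Hence $p_j(\lambda)$ is the average of $\pi_\lambda$ over $(B_{3R}\theta_j^\star)\times(B_{3R}\theta_j^\star)$.

Choose $\lambda^\star\in\mathcal L$ with $d_G(\lambda_j^\star,\theta_j^\star)\le\eta$ for $j\le J_0$. By **A2**, the law of $D_{\lambda^\star}$ is within $(N'L\eta^\alpha)^{1/2}\le\tau^2$ of $\mu^{\otimes N'}$ in total variation. Since $B_{3R}\theta_j^\star\subset B_{4R}$, the first paragraph gives $\mathbf E\,p_j(\lambda^\star)\le3\tau^2$.

Put $V(\lambda)=\#\{j:\Delta_j(\lambda)>12r\}$. By Markov's inequality, $V(\lambda^\star)\le\tau J$ with probability at least $1-3\tau$. On this event $M(\widehat\lambda)\le M(\lambda^\star)\le12r$, so $V(\widehat\lambda)\le\tau J$. Therefore

$$\mathbf E\,V(\widehat\lambda)\le4\tau J. \tag{6}$$

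**Step 2.** *The selected candidate also agrees on fresh data.*

Given the training data, $V(\lambda)$ is a sum of independent Bernoulli variables with means $p_j(\lambda)$. A Bernoulli variable $B$ with mean $p$ satisfies $\mathbf E\exp(-B)\le \exp(-p/2)$. Thus

$$\mathbf E\exp\Big(\tfrac12\sum_jp_j(\lambda)-V(\lambda)\Big)\le1 .$$

Summing over $\lambda$ and applying Jensen's inequality gives

$$\mathbf E\max_{\lambda}\Big(\tfrac12\sum_jp_j(\lambda)-V(\lambda)\Big)\le\log|\mathcal L|\le\tau J.$$

Together with (6), this yields

$$\mathbf E\min_i p_i(\widehat\lambda)\le10\tau. \tag{7}$$

**Step 3.** *Agreement within one sample implies agreement between any two.*

Fix $j\ne1$, the case $j=1$ being trivial. By (5), $\widetilde\theta_j=\theta_j^\star\zeta_j$ and $\widetilde\theta_1=\zeta_1$, where $\zeta_i=\xi_{\widehat\lambda}(u_i''\theta_i^\star)$ is computed from the last part of sample $i$.

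Condition on everything used to choose $\widehat\lambda$. The probability that $d_G(\zeta_1,\zeta_j)>12r$ is then the average of $\pi_{\widehat\lambda}$ over $B_R\times B_R\theta_j^\star$. Both factors lie in $B_{2R}$, and $B_{2R}\subset B_{3R}\theta_i^\star$ for *every* $i$. So this average is at most $\kappa^2\min_ip_i(\widehat\lambda)$. By (7),

$$\mathbf P[d_G(\zeta_1,\zeta_j)>12r]\le10\kappa^2\tau=\tfrac14 .$$

Finally $|\zeta_1|\le5R$, because $T'$ takes values in $B_{4R}$. Hence

$$d_G(\theta_j^\star,\widehat\theta_j)=|\zeta_j\zeta_1^{-1}|=|\zeta_1(\zeta_1^{-1}\zeta_j)\zeta_1^{-1}|\le C\,d_G(\zeta_1,\zeta_j).\qquad\square$$

### 6.2. Proof of Proposition 3.3

We hide in the template a key that can be read from $2n+1$ aligned points, but not from separately shifted samples of size $n$.

Let $\mathbb T=\mathbb R/\mathbb Z$, $q=2n+1$, $K=4n^2J$ and $A=10\cdot4^q$. Choose a Fejér kernel $\chi$, of degree $F\ge1$, with mass at least $0.9$ on $[-\epsilon,\epsilon]$. Put $B=2nF$. To the indices $\iota\in I=\{1,\dots,K\}\times\{1,\dots,A\}$, assign distinct numbers $b_\iota\in\{B,B^2,\dots,B^{KA}\}$. The group acts on $E=\mathbb T^I\times\{1,\dots,K\}\times\mathbb T$ by

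$$\theta(x,u,y)=\big((x_\iota+b_\iota\theta)_\iota,\ u,\ y+\theta\big).$$

A template is specified by bits $s_1,\dots,s_K$ and phases $\omega_{(k,a)}\in s_k/(2q)+q^{-1}\mathbb Z$, taken modulo $1$. Under this template the following variables are independent:

- each $x_\iota$, with density $1+\cos2\pi(\cdot-\omega_\iota)$;
- the label $u$, which is uniform;
- $y-s_u/2$, with density $\chi$.

Bounding $h^2$ by the $L^1$ distance gives **A2** with $L=4\sum_\iota b_\iota+\|\chi'\|_1$. Thus $\ell\le C(n,\epsilon)J$.

*With a reference.* Given $q$ undeformed points, $\cos(2\pi\sum_{i\le q}x_{i,(k,a)})$ has mean $(-1)^{s_k}2^{-q}$. By Chebyshev's inequality, the sign of its average over $a$ gives an estimate $\widehat s_k$ that is correct with probability at least $0.9$. For one deformed point $(x,u,y)$, the estimate $y-\widehat s_u/2$ is then within $\epsilon$ of $\theta$ with probability at least $0.8$.

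*Without a reference.* Draw the bits uniformly, then the phases uniformly and independently given the bits. Draw $\theta_3^\star,\dots,\theta_J^\star$ uniformly and independently. We compare the integrated likelihoods for $\theta_2^\star=0$ and $\theta_2^\star=1/2$.

For $j\ge3$, the likelihood of sample $j$ is a product of trigonometric polynomials. There is one of degree at most $n$ in each $\omega_\iota+b_\iota\theta_j^\star$, and one of degree at most $nF$ in $\theta_j^\star$. An integer relation $k_0+\sum k_\iota b_\iota=0$ with all coefficients less than $B$ in absolute value is trivial. Integration in $\theta_j^\star$ therefore leaves the product of the constant terms. This product does not involve $\omega$, and it involves only the bits whose labels occur in sample $j$.

The likelihood of the $x$-coordinates of samples 1 and 2 is the same under both hypotheses, because the $b_\iota$ are even. It has degree at most $2n<q$ in each $\omega_\iota$, so its average over the phases does not depend on the bits.

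With probability at least $1-n^2J/K=3/4$, no label of sample 2 occurs in another sample. On this event, flipping the bits with these labels shows that the two integrated likelihoods are equal. The two laws are thus within $1/4$ in total variation. An estimator with accuracy less than $1/4$ would force this distance to be at least $1/2$. $\square$

### 6.3. Proof of Theorem 3.4

We begin with some properties of $\Gamma$. If $p,p'$ are densities of $\nu,g\nu$, then

$$\Gamma_\nu(v)=\int\big[(p-p')v-(p+p')v^2\big].$$

The integrand is concave in $v$ and maximal at $v_\nu=(p-p')/(2(p+p'))\in[-\frac12,\frac12]$, with $0/0=0$. So truncating $v$ to $[-\frac12,\frac12]$ cannot decrease $\Gamma_\nu(v)$. Also,

$$\sup_v\Gamma_\nu(v)=\Gamma_\nu(v_\nu)=Q_\nu(v_\nu)\in\Big[\tfrac14h^2(\nu,g\nu),\ \tfrac12h^2(\nu,g\nu)\Big]. \tag{8}$$

For $|v|\le\frac12$, put $\gamma_v(z)=v(z)-v(gz)-v(z)^2-v(gz)^2$. Then $\nu(\gamma_v)=\Gamma_\nu(v)$ and $\nu(\gamma_v^2)\le\frac92Q_\nu(v)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

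$$\log\nu\big(e^{\pm\gamma_v/9}\big)\le\tfrac19\big(\pm\Gamma_\nu(v)+\tfrac12Q_\nu(v)\big).$$

Note that $\Gamma_\nu(v)+\frac12Q_\nu(v)=2\Gamma_\nu(v/2)$.

Now consider a filtration to which $(Z_k)$ is adapted. Let $\nu_k$ be the conditional law of $Z_{k+1}$ at time $k$, and let $v_k$, with $|v_k|\le\frac12$, be known at time $k$. Apply Markov's inequality to the exponential supermartingales, using $e^{-42/9}<0.01$. Over any fixed finite range of $k$, each of the following holds with probability at least $0.99$:

$$\sum\gamma_{v_k}(Z_{k+1})\le2\sum\Gamma_{\nu_k}(v_k/2)+42, \tag{9}$$

$$\sum\gamma_{v_k}(Z_{k+1})\ge\sum\Big(\Gamma_{\nu_k}(v_k)-\tfrac12Q_{\nu_k}(v_k)\Big)-42. \tag{10}$$

**Proof of Lemma 3.5.** A majority vote reduces both errors of $\phi$ to $0.001$ and multiplies $m$ and $N$ by a constant. We keep the same notation for the new sizes. We may also symmetrize $\phi$ in its last $m$ arguments.

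Draw the reference and regard it as fixed. With probability at least $0.99$, the resulting function on $E^m$ satisfies

$$\tfrac12\le\mu^{\otimes m}(\phi)-(g\mu)^{\otimes m}(\phi)\le1 . \tag{11}$$

We work conditionally on such a reference.

Draw $m$ further blocks of $K=\lceil6400(1+\log m)\rceil$ points each, with empirical laws $\widehat\mu_1,\dots,\widehat\mu_m$. For $0\le k\le m$, let $\phi_k$ be $\phi$ with $g$ applied to its first $k$ arguments, and put

$$F_k=(\widehat\mu_1\otimes\dots\otimes\widehat\mu_m)(\phi_k).$$

Define $w_k(z)$ by placing $z$ in the $k$-th argument of $\phi$, and integrating argument $i$ against $g\widehat\mu_i$ for $i<k$ and against $\widehat\mu_i$ for $i>k$. Then $w_k$ does not depend on block $k$, and

$$F_{k-1}=\widehat\mu_k(w_k),\qquad F_k=g\widehat\mu_k(w_k).$$

The learner will be a centred multiple of $w=m^{-1}\sum_{k=1}^m w_k$.

Let $\phi_k=\sum_S\phi_{k,S}$ be the Hoeffding decomposition under $\mu^{\otimes m}$, indexed by $S\subset\{1,\dots,m\}$. Averaging over the blocks gives the Hoeffding decomposition $F_k=\sum_SF_{k,S}$ with respect to the blocks. Distinct tuples of points give orthogonal terms, so

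$$\|F_{k,S}\|_2^2=K^{-|S|}\|\phi_{k,S}\|_2^2.$$

Since $\operatorname{Var}\phi_k\le\frac14$ and $i^2K^{-i}\le1/K$ for $i\ge1$,

$$\sum_S|S|^2\|F_{k,S}\|_2^2\le\frac1{4K}.$$

Now $F_k$ is symmetric in blocks $1,\dots,k$, and $F_{k-1}$ is symmetric in blocks $k,\dots,m$. Therefore

$$\sum_{S\ni k}|S|\,\|F_{k,S}\|_2^2\le\frac1{4Kk},\qquad\sum_{S\ni k}|S|\,\|F_{k-1,S}\|_2^2\le\frac1{4K(m-k+1)}. \tag{12}$$

*The variances of $w$.* Let $\mathbf E_k$ denote integration over block $k$. By (12),

$$\mathbf E\operatorname{Var}_{g\mu}(w_k)=K\,\mathbf E(F_k-\mathbf E_kF_k)^2\le\frac1{4k}.$$

In the same way, $\mathbf E\operatorname{Var}_\mu(w_k)\le1/(4(m-k+1))$. Minkowski's inequality then gives

$$\mathbf E\operatorname{Var}_\mu(w)\le\frac1m,\qquad\mathbf E\operatorname{Var}_{g\mu}(w)\le\frac1m. \tag{13}$$

*The means of $w$.* Put $\beta=\mu(w)-g\mu(w)$. Then

$$m\beta=\sum_k\mathbf E_k(F_{k-1}-F_k)=F_0-F_m-W,\qquad W=\sum_S\sum_{k\in S}(F_{k-1,S}-F_{k,S}).$$

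By orthogonality in $S$, the Cauchy–Schwarz inequality and (12),

$$\mathbf EW^2\le2\sum_k\sum_{S\ni k}|S|\big(\|F_{k-1,S}\|_2^2+\|F_{k,S}\|_2^2\big)\le\frac{1+\log m}K .$$

Also $\operatorname{Var}(F_0-F_m)\le1/K$, and $\mathbf E(F_0-F_m)$ is the difference in (11). So $m\beta$ is within $1/40$ of that difference in $L^2$. With probability at least $0.99$, it follows that $\frac14\le m\beta\le2$.

*Centring.* Draw one more point $Z$, and put $\widetilde w=w-w(Z)$. Then

$$Q_\mu(\widetilde w)\le\operatorname{Var}_\mu(w)+\operatorname{Var}_{g\mu}(w)+3\big(\mu(w)-w(Z)\big)^2+2\beta^2 .$$

By (13), the first three terms have total mean at most $5/m$. With overall probability at least $0.97$, we therefore have $\beta\ge1/(4m)$ and $Q_\mu(\widetilde w)\le508/m$. On this event, with $c=1/4064$, the function $v=c\widetilde w$ satisfies $\Gamma_\mu(v)\ge c/(8m)$. $\square$

**Proof of Lemma 3.6.** Fix a prior. Apply the learner to $Z_1,\dots,Z_{N_0}$, and truncate its output $v$ to $[-\frac12,\frac12]$. With probability at least $0.93$,

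$$\beta:=\Gamma_\mu(v/2)=\tfrac12\Gamma_\mu(v)+\tfrac14Q_\mu(v)\ge\tfrac a2+Q_\mu(v/2).$$

On this event $\mu(\gamma_{v/2}^2)\le\frac92\beta$. Put $S=\sum_{k=N_0}^{N-1}\gamma_{v/2}(Z_{k+1})$. Given $\mu$ and $v$, Chebyshev's inequality shows that

$$S\ge(N-N_0)\beta/2\ge Na/8,$$

except with probability at most $72/(Na)$.

Now apply (9) in the filtration of the observations, where $\nu_k=\bar\mu_k$. By (8), with probability at least $0.99$,

$$S\le\sum_{k<N}h^2(\bar\mu_k,g\bar\mu_k)+42.$$

If $Na\ge7200$, the sum on the right is thus at least $Na/16$ with probability at least $0.91$. $\square$

**Proof of Lemma 3.7.** First fix a finitely supported prior, and put $v_k=v_{\bar\mu_k}$. Apply (10) in the filtration of the observations. Apply (9) in the larger filtration in which $\mu$ is known from the start. By (8), with probability at least $0.98$,

$$2\sum_{k<N}\Gamma_\mu(v_k/2)\ge\frac18\sum_{k<N}h^2(\bar\mu_k,g\bar\mu_k)-84 .$$

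Let $v=(2N)^{-1}\sum_{k<N}v_k$. By concavity of $\Gamma_\mu$ and visibility, with probability at least $0.88$,

$$\Gamma_\mu(v)\ge\frac1{16m}-\frac{42}N\ge\frac1{32m}.$$

On this event, $\beta:=\mu(v)-g\mu(v)\ge Q_\mu(v)+1/(32m)$.

Take $m'=\lceil19200\,m\rceil\le N$ further reference points $Z_i'$. Decide between $Y\sim\mu^{\otimes m'}$ and $Y\sim(g\mu)^{\otimes m'}$ by the sign of

$$\frac1{m'}\sum_{i=1}^{m'}\Big(v(Y_i)-\tfrac12v(Z_i')-\tfrac12v(gZ_i')\Big).$$

Given $\mu$ and $v$, this statistic has mean $\pm\beta/2$ and variance at most $3Q_\mu(v)/(2m')$. On the event above, each error probability is at most $6Q_\mu(v)/(m'\beta^2)\le0.01$. Averaged over the prior, the sum of the two errors is at most $0.26$.

It remains to remove the prior. By **A3**, all the laws of the data are dominated by one probability. The $[0,1]$-valued functions form a convex weak-$*$ compact subset of the corresponding $L^\infty$ space. The averaged sum of errors is affine in the prior, and affine and continuous in the function. By the minimax theorem (Sion, 1958), one function has sum of errors at most $0.26<1/3$ for every $\mu\in\mathcal F$. $\square$

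**Proof of (i).** Let $g\in B_R$ with $|g|>2r(n,J)$. Take $\theta_j^\star=e$ for $j\ne2$, and $\theta_2^\star\in\{e,g\}$. An estimator of $\theta_2^\star$ with accuracy less than $|g|/2$ gives a test of size $(n,nJ)$. By Lemmas 3.5 and 3.6, $g$ is $(Cn,N)$-visible for all $N\ge Cn(J+\log n)$. $\square$

**Proof of (ii).** Write $\rho=\rho_{8R}(m,N)$. Put $\eta=c\,(100Ln)^{-1/\alpha}$, where $c\le1$ is small enough that $B_R$ contains an element of norm $\eta$. By **A2** and a prior concentrated on one template, that element is not $(m,N)$-visible. Hence $\eta\le\rho$.

We use a tournament as in (Birgé, 1983). Let $\mathcal N$ be a minimal $\eta$-net of $B_{4R}$, so that $\log|\mathcal N|\le C\ell$. For each unordered pair $\lambda,\lambda'\in\mathcal N$ at distance greater than $\rho$, the element $g=\lambda^{-1}\lambda'\in B_{8R}$ is visible. The test of Lemma 3.7, applied to $\lambda^{-1}Y$, decides between $\theta=\lambda$ and $\theta=\lambda'$. A majority vote over $C\ell$ blocks reduces its errors to $1/(10|\mathcal N|)$. All pairs use the same data.

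Let $T$ output a point of $\mathcal N$ that loses no comparison, or $e$ if there is none. Its size is at most $(C\ell m,C\ell N)$. This meets the conditions of Theorem 3.1 when the constant in (ii) is large enough.

If $\theta\in\mathcal N$, then $\theta$ wins all its comparisons with probability at least $0.9$, and in that case $d_G(T,\theta)\le\rho$. Replacing a general $\theta\in B_{4R}$ by a nearest point of $\mathcal N$ changes the law of the data by at most $(nL\eta^\alpha)^{1/2}\le0.1$ in total variation. Thus $\operatorname{acc}_{\mu,4R}(T)\le\rho+\eta\le2\rho$ for every $\mu\in\mathcal F$, and Theorem 3.1 concludes the proof. $\square$

### 6.4. Proof of Proposition 5.1

Put $m=\lfloor n/C\rfloor$ and $N=\lfloor nJ/(C\ell)\rfloor$, which tends to infinity with $J$. By **A2** and a two-point comparison, $r_\mu(m)>0$.

Let $\widehat\mu$ be the histogram of the reference on cubes of side $N^{-1/(d+2)}$. It converges in probability to $\mu$ in total variation, for every density (Devroye and Györfi, 1985).

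The histogram takes countably many values $\nu$. For each of them, choose a rule $T_\nu$ based on $20m$ points and a radius $t_\nu$ such that the error exceeds $t_\nu$ with probability at most $0.2$ under $\theta\nu$, for all $\theta\in B_{4R}$. Take $t_\nu$ within $1/N$ of the infimum of possible radii. Define $T(D,Y)=T_{\widehat\mu}(Y)$.

For large $J$, we have $20m\,\mathrm{TV}(\widehat\mu,\mu)\le0.02$ with probability at least $0.98$. Work on this event. Amplify a rule of accuracy $2r_\mu(m)$ for $\mu$ over $20$ blocks, as in Section 4 but without projection. Its error exceeds $6r_\mu(m)$ with probability at most $0.1$ for the template $\mu$, hence at most $0.12$ for $\widehat\mu$. So $t_{\widehat\mu}\le6r_\mu(m)+1/N\le7r_\mu(m)$ for large $J$.

The error of $T$ therefore exceeds $7r_\mu(m)$ with probability at most $0.2+0.02+0.02$. Theorem 3.1 applies. $\square$

### 6.5. Proof of Proposition 5.2

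For the upper bounds in this proof and the next, we may assume $n\ge C\ell^2$ with $C$ large, since otherwise $r(n,J)\le R$ is enough. We then apply Theorem 3.4(ii) with $m$ of order $n/\ell^2$ and $N$ of order $nJ/\ell^2$. For the lower bounds we apply Theorem 3.4(i) with $N=\lceil Cn(J+\log n)\rceil$. In both cases $N$ may be assumed large.

**Step 1.** *We have $c|g|\le \mathrm{TV}(\mu,g\mu)\le C|g|$ for $\mu\in\mathcal F$ and $g\in B_{8R}$.*

If $\mu$ is uniform on $K$, then

$$\mathrm{TV}(\mu,g\mu)=1-\frac{\operatorname{vol}(K\cap gK)}{\max(\operatorname{vol}K,\operatorname{vol}gK)}.$$

All bodies of the class contain a fixed ball and lie in another. So $gK$ and $g^{-1}K$ lie in a dilate of $K$ of ratio $1+C|g|$ about the centre of the inner ball. This gives the upper bound, and hence **A2** with $\alpha=1$.

Take $s_0\le8R$ in (2). For the uniform law on $K_0$, the distance $\mathrm{TV}(\mu,g\mu)$ is continuous and positive on the compact set $\{s_0/4\le|g|\le8R\}$. For small $\delta$, it is therefore at least some $c_0>0$ on this set for all $\mu\in\mathcal F$.

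If $0<|g|<s_0/4$, put $k=\lfloor s_0/|g|\rfloor$. By (2), $g^k$ belongs to that set. Hence

$$\mathrm{TV}(\mu,g\mu)\ge \mathrm{TV}(\mu,g^k\mu)/k\ge c_0|g|/s_0.$$

**Step 2.** *The upper bound.*

Let $\widehat K$ be the convex hull of $N/2$ points of law $\mu$. It is known that $\mathbf E\,\mu(\widehat K^c)\le C_dN^{-2/(d+1)}$, uniformly over convex bodies (Brunel, 2020).

By (3) with $k=-1$, we may assume that $g$ does not decrease volume. Then

$$g\mu(\widehat K^c)\ge g\mu(K^c)=\mathrm{TV}(\mu,g\mu)\ge c|g|.$$

For $v=-\frac12\mathbf 1_{\widehat K^c}$, we have $\Gamma_\mu(v)=\frac14g\mu(\widehat K^c)-\frac34\mu(\widehat K^c)$. By Markov's inequality, this is a learner of gain $c|g|$ when $|g|\ge\omega:=CN^{-2/(d+1)}$. By Lemma 3.6, such a $g$ is $(C/|g|,N)$-visible.

If $0<|g|<\omega$, take $k=\lceil2\omega/|g|\rceil$. Then $\omega\le|g^k|\le3\omega$ by (2), and $g$ is $(C\omega/|g|^2,N)$-visible by (3). Thus

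$$\rho_{8R}(m,N)\le C\big(1/m+\sqrt{\omega/m}\big),$$

which gives the upper bound.

**Step 3.** *The lower bound.*

A prior concentrated on one body gives $r(n,J)\ge c/n$. Put $b=N^{-1/(d+1)}$. It remains to treat the case $b\ge n^{-1/2}$.

Let $\Lambda=3\log N$ and $\epsilon=cb^2/\Lambda$. Take a smooth compactly supported $\psi\ge0$ with $\sum_{a\in\mathbb Z^d}\psi(\cdot-a)=1$. Let the $\xi_a$ be independent, with density proportional to $e^{-x}$ on $[0,\Lambda]$. Put

$$q_\xi(z)=q(z)-\epsilon\sum_a\xi_a\psi(z/b-a),\qquad K_\xi=\{q_\xi\le0\}.$$

For small $c$, we have $0\le q-q_\xi\le b^2$, $|\nabla(q-q_\xi)|\le b$ and $\nabla^2q_\xi\ge\frac12\mathrm{Id}$. So $K_\xi$ is convex and $K_0\subset K_\xi\subset\{q\le b^2\}$. For large $N$ this defines a prior on $\mathcal F$. Only the coefficients whose bumps meet $\{q\le1\}$ matter, and there are at most $CN$ of them.

The joint density of $N$ points $D$ and one more point $z$ is

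$$P(D,z)=\mathbf E\Big[(\operatorname{vol}K_\xi)^{-N-1}\,\mathbf 1\{D\subset K_\xi,\ z\in K_\xi\}\Big].$$

Let $P_0$ be the part of this expectation on which some relevant coefficient exceeds $\Lambda-1$. Its total mass is at most $CNe^{-\Lambda}=CN^{-2}$.

Fix $z,z'$ at Euclidean distance $t\le\epsilon/C$. If $z\in K_\xi$, then $q_\xi(z')\le Ct$. Add $\sigma=Ct/\epsilon\le1$ to the boundedly many coefficients whose bumps do not vanish at $z'$. This is a fixed translation $\xi\mapsto\xi'$, and $K_{\xi'}\supset K_\xi\cup\{z'\}$.

The set $K_{\xi'}\setminus K_\xi$ lies in $\{0<q_\xi\le\epsilon\sigma\}$ and in a ball of radius $Cb$. If it is nonempty, this ball is close to $\partial K_0$, so one directional derivative of $q_\xi$ is at least $c$ throughout the ball. By Fubini's theorem, the added volume is at most $C\epsilon\sigma b^{d-1}\le C\sigma/N$.

Hence the factor $(\operatorname{vol}K_\xi)^{-N-1}$ is multiplied by at least $e^{-C\sigma}$. The same holds for the prior density if no relevant coefficient exceeds $\Lambda-1$. Changing variables from $\xi$ to $\xi'$ gives

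$$P(D,z)\le e^{C\sigma}P(D,z')+P_0(D,z).$$

The inequality also holds with $z$ and $z'$ exchanged. Therefore

$$\Big(\sqrt{P(D,z)}-\sqrt{P(D,z')}\Big)^2\le C\sigma^2\big(P(D,z)+P(D,z')\big)+2P_0(D,z)+2P_0(D,z').$$

The left side vanishes unless both points are within $Cb^2$ of $\partial K_0$. The last observation falls in this shell with probability at most $Cb^2$. Integrating, we find that a translation $g$ of length $t$ satisfies

$$I_N(g)\le C\sigma^2b^2+CN^{-2}\le Ct^2\Lambda^2/b^2+CN^{-2}.$$

The choice $t=cb/(\Lambda\sqrt n)$ is allowed because $b\ge n^{-1/2}$, and $|g|$ is of order $t$. By (4) and Theorem 3.4(i), $r(n,J)\ge cb/(\Lambda\sqrt n)$. $\square$

### 6.6. Proof of Proposition 5.3

For densities bounded below by $1/2$, we have $h^2(f,f')\le\|f-f'\|_2^2$. So **A2** holds with $L=1$ and $\alpha=2s$. Put $b=N^{-1/(2s+d)}$.

**Step 1.** *The upper bound.*

Average the inequality $\|f-f_t\|_2^2\le|t|^{2s}$ over a centred Gaussian $t$ with covariance $A^{-2}\mathrm{Id}$. This shows that the Fourier coefficients of $f$ satisfy $\sum_{|k|>A}|\widehat f_k|^2\le CA^{-2s}$.

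Fix $t\ne0$, and let $\Pi$ be the projection on the frequencies $|k|\le C/|t|$. For large $C$, the function $u=\Pi(f-f_t)$ satisfies

$$\tfrac12c_*^2|t|^{2s}\le\|u\|_2^2\le|t|^{2s}.$$

Let $\widehat u$ be obtained from $u$ by replacing $f$ with the empirical law of $N/2$ points. Then $\mathbf E\|\widehat u\|_2^2\le CV$, where $V=|t|^{2s}+|t|^{-d}/N$.

The inner product $\langle\widehat u,f-f_t\rangle$ is the empirical mean of $u(Z)-u(Z+t)$. It has mean $\|u\|_2^2$ and variance at most $C\|u\|_2^2/N$. If $N|t|^{2s}\ge C$, then with probability at least $0.98$ it exceeds $\|u\|_2^2/2$ while $\|\widehat u\|_2^2\le CV$.

Since $Q_\mu(v)\le3\|v\|_2^2$, the function $v=c|t|^{2s}\widehat u/V$ is then a learner of gain $c\,a(t)$, where

$$a(t)=\min\big(|t|^{2s},\,N|t|^{4s+d}\big).$$

By Lemma 3.6, $t$ is $(C/a(t),N)$-visible whenever $Na(t)\ge C$. As $N\ge m$, every $t$ with $a(t)\ge C/m$ is $(m,N)$-visible.

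For $|t|\ge b$ we have $a(t)=|t|^{2s}$. For $|t|<b$, apply (3) with $k=\lceil b/|t|\rceil$. Then $b\le|kt|\le2b$ and $Na(kt)\ge b^{-d}$ is large, so $t$ is $(Cb^{2-2s}/|t|^2,N)$-visible. These facts give

$$\rho_{8R}(m,N)\le Cm^{-1/(2s)}+C\min\big\{b^{1-s}m^{-1/2},\ (mN)^{-1/(4s+d)}\big\}.$$

**Step 2.** *The lower bound.*

Let $k$ range over one element of each pair $\pm k$ in $\mathbb Z^d\setminus\{0\}$. For signs $\xi_k$, put

$$f^\xi(x)=1+\sum_k\xi_ka_k\cos(2\pi k\cdot x),\qquad a_k=c_0|k|^{-s-d/2}.$$

For every choice of signs, $\|f^\xi-f^\xi_t\|_2^2=2\sum_k a_k^2\sin^2(\pi k\cdot t)$, which is of order $c_0^2|t|^{2s}$. The upper estimate follows by splitting the sum at $|k|=1/|t|$. The lower one holds because $\sin^2(\pi k\cdot t)\ge c$ for a fixed proportion of the $|k|\le C/|t|$.

Call the block $2^i\le|k|<2^{i+1}$ *good* if its contribution has supremum norm at most $c_12^{-is/2}$, where $c_1\sum_{i\ge0}2^{-is/2}=1/2$. If all blocks are good, then $f^\xi\in\mathcal F$, provided $c_0$ and then $c_*$ are small enough.

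By Bernstein's inequality for trigonometric polynomials, the supremum of a block is at most twice its maximum on a grid of $C2^{id}$ points. For independent uniform signs, Hoeffding's inequality shows that block $i$ is bad with probability at most $C2^{id}\exp(-c2^{is}/c_0^2)$. For small $c_0$ this is less than $1$ for every $i$.

Fix good signs in the blocks with $2^i\le1/b$. Draw the other signs uniformly, conditionally on all blocks being good. The excluded event has probability at most $CN^{-2}$. This defines our prior.

Let $\bar\xi_k$ be the posterior mean of $\xi_k$ given $N$ observations. We claim that

$$\mathbf E\,\bar\xi_k^2\le C\min(1,Na_k^2)+CN^{-2}. \tag{14}$$

For a fixed sign this holds because $Na_k^2\ge c$. For a random sign, conditioning also on all the other signs can only increase the left side. Except with probability $CN^{-2}$, both values of $\xi_k$ then remain admissible, and they are equally likely. Let $P_+,P_-$ be the two corresponding densities of the sample. The conditional second moment of the posterior mean is

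$$\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\le h^2(P_+,P_-)\le CNa_k^2 .$$

This proves (14).

The predictive density is $f^{\bar\xi}\ge1/2$. By Parseval's identity and (14),

$$I_N(t)\le C\sum_{i\ge0}2^{-2is}\min\big(1,4^i|t|^2\big)\min\big(1,N2^{-i(2s+d)}\big)+CN^{-2}.$$

The terms with $2^i\le1/b$ sum to at most $C|t|^2b^{2s-2}$. Those with $2^i\ge1/|t|$ sum to at most $CN|t|^{4s+d}$. Any remaining terms form a geometric sequence whose ends are bounded by these two quantities. Hence

$$I_N(t)\le C\big(|t|^2b^{2s-2}+N|t|^{4s+d}\big)\log(2+1/|t|)+CN^{-2}.$$

By (4) and Theorem 3.4(i),

$$r(n,J)\ge\frac c{\log N}\min\big\{b^{1-s}n^{-1/2},\ (nN)^{-1/(4s+d)}\big\}.$$

A prior concentrated on one density gives the remaining bound $r(n,J)\ge cn^{-1/(2s)}$. $\square$

## References

Agulló-Antolín, M., Cuesta-Albertos, J. A., Lescornel, H., Loubes, J.-M., 2015. A parametric registration model for warped distributions with Wasserstein's distance. J. Multivariate Anal. 135, 117–130.

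Baldin, N., Reiß, M., 2016. Unbiased estimation of the volume of a convex body. Stochastic Process. Appl. 126, 3716–3732.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., Wellner, J. A., 1993. Efficient and Adaptive Estimation for Semiparametric Models. Johns Hopkins University Press.

Birgé, L., 1983. Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete 65, 181–237.

Blum, A., Mitchell, T., 1998. Combining labeled and unlabeled data with co-training. In: Proc. COLT, pp. 92–100.

Brunel, V.-E., 2020. Deviation inequalities for random polytopes in arbitrary convex bodies. Bernoulli 26, 2488–2502.

Cesa-Bianchi, N., Conconi, A., Gentile, C., 2004. On the generalization ability of on-line learning algorithms. IEEE Trans. Inform. Theory 50, 2050–2057.

Compton, S., Valiant, G., 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

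del Barrio, E., Gordaliza, P., Lescornel, H., Loubes, J.-M., 2019. Central limit theorem and bootstrap procedure for Wasserstein's variations with an application to structural relationships between distributions. J. Multivariate Anal. 169, 341–362.

Devroye, L., Györfi, L., 1985. Nonparametric Density Estimation: The $L_1$ View. Wiley.

Donoho, D. L., Liu, R. C., 1991. Geometrizing rates of convergence, II. Ann. Statist. 19, 633–667.

Fithian, W., Ting, D., 2017. Family learning: nonparametric statistical inference with parametric efficiency. arXiv:1711.10028.

Gerber, P. R., Han, Y., Polyanskiy, Y., 2023. Minimax optimal testing by classification. arXiv:2306.11085.

Gerber, P. R., Polyanskiy, Y., 2024. Likelihood-free hypothesis testing. IEEE Trans. Inform. Theory 70.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293–325.

Hopkins, M., Kane, D. M., Lovett, S., Mahajan, G., 2022. Realizable learning is all you need. In: Proc. COLT.

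Ignatiadis, N., Saha, S., Sun, D. L., Muralidharan, O., 2023. Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. J. Amer. Statist. Assoc. 118. arXiv:1911.05970.

Jacod, J., Shiryaev, A. N., 2003. Limit Theorems for Stochastic Processes, 2nd Edition. Springer.

Kraft, C., 1955. Some conditions for consistency and uniform consistency of statistical procedures. Univ. California Publ. Statist. 2, 125–142.

Le Cam, L., 1973. Convergence of estimates under dimensionality restrictions. Ann. Statist. 1, 38–53.

Lescornel, H., Loubes, J.-M., 2012. Estimation of deformations between distributions by minimal Wasserstein distance. Preprint hal-00749519.

Nemirovski, A. S., Yudin, D. B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

Sion, M., 1958. On general minimax theorems. Pacific J. Math. 8, 171–176.

Stein, C., 1956. Efficient nonparametric testing and estimation. In: Proc. Third Berkeley Symp. Math. Statist. Probab., Vol. 1, pp. 187–195.

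Vimond, M., 2010. Efficient estimation for a subclass of shape invariant models. Ann. Statist. 38, 1885–1912.

Wang, Q., Gao, C., 2026. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Yao, A. C., 1982. Theory and applications of trapdoor functions. In: Proc. FOCS, pp. 80–91.
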